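# Weak Directions Can Make a Sequential Lack-of-Fit Test Overestimate the Structural Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The structural dimension of a regression can be estimated by testing for lack of fit with one, two or more indices in turn. A local alternative to one of these hypotheses belongs to a later one, and we ask whether the later test keeps its level there. For the test of Zhang, Zhong and Zhu (2020), which combines kernel profile least squares with a wild bootstrap, it need not. We consider a fixed number of covariates with a continuous positive density on a convex body, independent sub-Gaussian errors and a nonnegative unimodal kernel. For weak signals, the least squares criterion contains a hidden penalty, the volume of the projected support. For one index on a cube this is a lasso penalty. Over a polynomially wide range of signal strengths, the penalty decides the fitted direction and the bootstrap stays at that direction. When the direction is wrong, a true null hypothesis is rejected with probability tending to one. For a single-index model on a cube in this range, the estimated dimension is asymptotically at least the number of active variables. With Gaussian errors, the asymptotic size remains one after any continuous additive adjustment of the criterion that does not involve the responses. Minimizing the test statistic itself gives a consistent rule for Lipschitz links over the same range, up to a logarithmic factor.

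*Key words and phrases:* Anti-concentration, central mean subspace, lack-of-fit test, profile least squares, weak identification, wild bootstrap.

## 1. Introduction

Let $Y$ be a scalar response and $\mathbf x$ a vector of covariates. Sufficient dimension reduction looks for a few linear combinations of $\mathbf x$ that determine $E(Y\mid\mathbf x)$. Following Cook and Li (2002), the smallest number of such combinations is called the structural dimension. The statement that it is at most $d$ is the hypothesis

$$H_0(d):\quad E(Y\mid \mathbf x)=E(Y\mid B^{\rm T}\mathbf x)\ \text{ for some matrix } B \text{ with } d \text{ columns}.\tag{1.1}$$

Several methods are available for choosing $d$. Xia et al. (2002) used cross-validation, Cook and Li (2004) used sequential tests, and Ma and Zhang (2015) used an information criterion. Yu et al. (2026) compared cross-fitted prediction risks and controlled the probability of overestimation, for a fixed distribution and a sufficiently accurate learner. Zhang, Zhong and Zhu (2020) introduced the lack-of-fit test with screening (LOFTS). It screens covariates on half of the sample, fits $B$ by profile least squares on the other half, and measures the residuals by a martingale difference divergence (Shao and Zhang, 2014). They derived its limit under alternatives that add directions of strength $n^{-1/2}$, and proposed running it for $d=1,2,\ldots$ until it first accepts.

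These last two features lead to a question. A model with a weak extra direction is a local alternative at one step of the sequence and a null model at the next. *Once the test has detected a weak direction, does the sequence stop?* It may not, because the statistic can be more sensitive than the estimator on which it is built.

Related difficulties are known in other settings. Andrews and Cheng (2012) studied parameters that lose identification as a coefficient vanishes. Chen and Fang (2019) showed that conventional tests of matrix rank can over-reject when the rank is below its hypothesized value. The classical theory of kernel index estimators (Ichimura, 1993; Härdle, Hall and Ichimura, 1993) and its higher-order refinement (Härdle, Xia and Linton, 2009) treat a fixed link. Cattaneo and Jansson (2018) showed that the variance of a kernel smoother can bias a semiparametric estimator, and that the bootstrap can reproduce this bias in regular problems. Jordan, Liu and Ruan (2021) found implicit sparsity in other kernel criteria, through a different mechanism. We are not aware of earlier work on the level of a least squares lack-of-fit test of (1.1) under weak directions.

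In this paper we take a fixed number of covariates on a convex body, a bandwidth $h$, and weak directions of strength $c_n$. When all directions are weak, the results are as follows.

- If $\log n\ll nc_n^2\ll h^{-d}$, the fitted $B$ minimizes the volume of the projected support in the limit, whatever the true directions are. If these minimizers miss the signal, the test rejects with probability tending to one. On a cube, a single-index model with ten active variables is then reported to have dimension at least ten.
- If $\log n\ll nc_n^2\ll h^{-d/2}/\log n$ and the errors are Gaussian, no continuous response-free correction added to the criterion can restore the level. The proof uses an anti-concentration inequality for minima of Gaussian quadratic forms.
- A rule that minimizes the lack-of-fit statistic is consistent for Lipschitz links when $nc_n^2\gg\log^3n$.

The first and third results also have versions with additional directions of fixed strength. These require a larger lower bound on $c_n$ and, for the first, an undersmoothed bandwidth.

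Section 2 describes the test and the model. Section 3 states the main results, and Section 4 works out three examples. Section 5 gives the modified rule. Regularity conditions are listed in the Appendix, and proofs are in the Supplementary Material that follows it.

We use the following notation. The Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm $\|\cdot\|_{\rm op}$, and the sum of absolute entries $\|\cdot\|_1$. The column space of $B$ is ${\rm span}(B)$, convolution is $*$, and $a_n\ll b_n$ means $a_n/b_n\to0$.

## 2. The Testing Procedure and Weak Directions

### 2.1 The Lack-of-Fit Test

Let $\mathbf x\in\mathbb R^s$ hold the covariates retained by screening, with $s$ fixed, and let $\mathcal X$ be its support. The testing sample $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, is i.i.d., and $\mathbf y=(Y_1,\ldots,Y_n)^{\rm T}$. Fix $1\le d<s$. As in Zhang, Zhong and Zhu (2020), write $B=B(b)=(I_d,b^{\rm T})^{\rm T}$ with $b\in\mathbb R^{(s-d)\times d}$. We let $b$ range over a closed ball $\mathcal B$ centered at zero.

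Put $k_{ij}=K\{B^{\rm T}(\mathbf x_j-\mathbf x_i)/h\}$ for $j\ne i$, $k_{ii}=0$ and $D_i=\sum_jk_{ij}$. The leave-one-out smoother $W_b$ has entries $w_{ij}=k_{ij}/\max(D_i,1)$. The profile least squares criterion and the lack-of-fit functional are

$${\rm CV}(b)=\|\mathbf y-W_b\mathbf y\|^2,\qquad T(v)=-n^{-2}\sum_{i,j}v_iv_j\|\mathbf x_i-\mathbf x_j\|.$$

**Algorithm 1** The test of $H_0(d)$ (Zhang, Zhong and Zhu, 2020)

*Step 1.* Let $\hat b$ minimize ${\rm CV}$ over $\mathcal B$. Compute $\hat\varepsilon=\mathbf y-W_{\hat b}\mathbf y$ and $T_n=T(\hat\varepsilon)$.

*Step 2.* Draw independent fair signs $\xi_i$, and set $\varepsilon_i^*=\xi_i\hat\varepsilon_i$ and $\mathbf y^*=W_{\hat b}\mathbf y+\varepsilon^*$. Apply Step 1 to $\mathbf y^*$ to obtain ${\rm CV}^*$, $b^*$ and $T_n^*$.

*Step 3.* Repeat Step 2 a fixed number of times. The p-value is the proportion of replicates with $T_n^*\ge T_n$. Reject if it is below $\alpha\in(0,1)$.

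The sequential estimate $\hat d$ is the first $d$ that is not rejected, with $\hat d=s$ if every $d<s$ is rejected.

REMARK 1: We have added two conventions to make the procedure well defined. The parameter set is compact, and the denominator is floored at one. The weights in row $i$ are the usual Nadaraya–Watson weights whenever $D_i\ge1$.

### 2.2 A Model with Weak Directions

We study

$$Y=f_n(\mathbf x)+\varepsilon,\qquad f_n(\mathbf x)=m(\beta^{\rm T}\mathbf x)+c_ng(\mathbf x),\qquad c_n\to0,\tag{2.1}$$

where ${\rm var}(\varepsilon)=\sigma^2$. This is the form of the local alternatives of Zhang, Zhong and Zhu (2020). In **Case I**, $m\equiv0$ and all directions are weak. In **Case II**, the $s\times d_0$ matrix $\beta$ holds $d_0\ge1$ directions of fixed strength. Define

$$\tau_n=nh^dc_n^2,\qquad \nu_n=\begin{cases}(\log n/n)^{1/2}&\text{in Case I},\\ (\log n/n)^{1/2}+h+(nh^d)^{-1}&\text{in Case II}.\end{cases}$$

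The support and the kernel enter through

$$V(b)={\rm vol}_d(B^{\rm T}\mathcal X),\qquad \lambda=\sigma^2\!\int K^2,\qquad \theta=\frac{\int(K-K*K)^2}{\int K^2}.$$

Under Condition (A1), $\theta<1$. Indeed, convolutions of symmetric unimodal univariate densities are unimodal, so the convolution powers of $K$ satisfy $K^{*4}(0)\le K^{*3}(0)$. Hence $\int(K-K*K)^2=K^{*2}(0)-2K^{*3}(0)+K^{*4}(0)<K^{*2}(0)=\int K^2$.

In Case I, let $\mathcal B_0=\mathcal B$ and $r(b)=E\,{\rm var}\{g(\mathbf x)\mid B^{\rm T}\mathbf x\}$. In Case II, let $\mathcal B_0=\{b\in\mathcal B:{\rm span}(\beta)\subseteq{\rm span}(B)\}$ and

$$r(b)=\min_{\Delta\in\mathbb R^{s\times d_0}}E\,{\rm var}\{g(\mathbf x)+\nabla m(\beta^{\rm T}\mathbf x)^{\rm T}\Delta^{\rm T}\mathbf x\mid B^{\rm T}\mathbf x\},\qquad b\in\mathcal B_0.$$

Thus $r(b)$ measures the part of the weak signal that $B$ misses, after allowing a small rotation of the strong directions. Finally, let $\mathcal M_\tau$ be the set of minimizers over $\mathcal B_0$ of

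$$Q_\tau(b)=\tau\,r(b)+\lambda V(b).\tag{2.2}$$

## 3. Theoretical Properties

We first identify the quantity that profile least squares minimizes. Let

$$L_n(b)=nh^d\,E\,{\rm var}\{f_n(\mathbf x)\mid B^{\rm T}\mathbf x\}+\lambda V(b).$$

**Theorem 1.** *Under Conditions (A1)–(A6), the following hold almost surely.*

*(i) Uniformly in $b\in\mathcal B$,*
$$h^d\Big\{{\rm CV}(b)-\sum_i\varepsilon_i^2\Big\}=L_n(b)+o\{1+\tau_n+L_n(b)\}.$$

*(ii) Suppose $\tau_n\to\tau<\infty$ and, in Case II, that $\mathcal M_\tau$ contains an interior point of $\mathcal B$. Then every limit point of $\hat b$ lies in $\mathcal M_\tau$.*

The term $\lambda V(b)$ is the familiar integrated variance of a kernel smoother. Because it depends on $b$, it acts as a penalty. For $\mathcal X=[0,1]^s$, $V(b)$ is the sum of the absolute $d\times d$ minors of $B$ (Shephard, 1974), so

$$V(b)=1+\|b\|_1+\sum|\text{minors of }b\text{ of order at least two}|.\tag{3.1}$$

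For $d=1$ this is the lasso penalty of Tibshirani (1996), plus a constant.

A wrong direction inflates $T_n$. The test could still be valid if the bootstrap made a comparable error. The next theorem shows that it does not.

**Theorem 2.** *Assume the conditions of Theorem 1(ii) and $c_n/\nu_n\to\infty$. Suppose that*

$$r(b)>0\quad\text{and}\quad\theta V(b)<\min_{\mathcal B_0}V\qquad\text{for every }b\in\mathcal M_\tau.\tag{3.2}$$

*Then, almost surely,*

$$\|b^*-\hat b\|=O(h),\qquad\liminf_n T_n/c_n^2>0,\qquad T_n^*/T_n\to0.$$

*In particular, the p-value is zero with probability tending to one, whether or not $H_0(d)$ holds.*

When $\tau=0$, the second inequality in (3.2) holds automatically. The reason for the result is that the bootstrap mean $W_{\hat b}\mathbf y$ contains smoothed noise, which oscillates on the scale $h$ along the fitted index. In the bootstrap sample these oscillations act as a signal that identifies $\hat b$.

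**Corollary 1.** *Let $\mathcal X=[0,1]^s$ and $Y=c_nG(\gamma^{\rm T}\mathbf x)+\varepsilon$, where $G$ is continuous, $G(\gamma^{\rm T}\mathbf x)$ is not constant, and $\gamma$ has $\ell\ge2$ nonzero entries. For each $d<\ell$, let $H_0(d)$ be tested with bandwidth $h_d$ under Conditions (A1)–(A5), and suppose $\log n\ll nc_n^2\ll h_d^{-d}$. Then $P(\hat d\ge\ell)\to1$, although the structural dimension is one.*

REMARK 2: The overestimation is not caused by failed screening. Suppose all original covariates are independent and uniform on $[0,1]$, and the $s$ retained covariates include the active ones with probability tending to one. Given a successful screening, the testing sample has one of finitely many laws, and Corollary 1 applies to each. Combining a fixed number of splits does not help, since all their p-values vanish with probability tending to one.

Theorem 1 suggests removing the penalty. We therefore consider the *adjusted test*, which minimizes ${\rm CV}(b)+J_n(b)$ in Step 1 and ${\rm CV}^*(b)+J_n(b)$ in Step 2. Here $J_n$ is any continuous function of $b$ that may depend on $\mathbf x_1,\ldots,\mathbf x_n$ and on $\sigma$, but not on the responses.

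**Theorem 3.** *Assume Conditions (A1)–(A5), Case I and Gaussian errors. Let $b_1,\ldots,b_N\in\mathcal B$ be distinct. Let $P_k$ be the law under $g(\mathbf x)=G_k\{B(b_k)^{\rm T}\mathbf x\}$, where $G_k$ is continuously differentiable and its gradients on $B(b_k)^{\rm T}\mathcal X$ span $\mathbb R^d$. Thus $H_0(d)$ holds under each $P_k$.*

*(i) If $\log n\ll nc_n^2\ll h^{-d/2}/\log n$, then for every choice of $J_n$ and all sufficiently small $\eta>0$,*

$$\sum_{k=1}^NP_k(\|\hat b-b_k\|\le\eta)\le1+o(1),\qquad\sum_{k=1}^NP_k\{H_0(d)\text{ is not rejected}\}\le1+o(1).$$

*(ii) If $nc_n^2\gg h^{-d/2}\log n$ and $J_n(b)=-\sigma^2\|W_b\|^2$, then $\hat b\to b_k$ almost surely under each $P_k$.*

Since $N$ is arbitrary, every adjusted test has asymptotic size one over these null models. Part (ii) shows that $h^{-d/2}$ is, up to logarithmic factors, the exact threshold for consistent estimation by adjusted least squares.

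REMARK 3: The null theory of Zhang, Zhong and Zhu (2020) concerns a fixed model, so these results do not contradict it. We have not determined the level of Algorithm 1 when $\tau_n\to\infty$. Nor do we cover unbounded covariates, higher-order kernels, or signals below $\nu_n$.

## 4. Examples

**Example 1.** Let $\mathcal X=[0,1]^s$, $d=1$, $m\equiv0$ and $g(\mathbf x)=G\{B(b_0)^{\rm T}\mathbf x\}$. Here $0\ne b_0\in\mathcal B$, $G$ is continuously differentiable and $g$ is not constant. Then

$$Q_\tau(b)=\tau r(b)+\lambda(1+\|b\|_1).$$

The function $r$ vanishes only at $b_0$, and comparing $g$ with $G(B^{\rm T}\mathbf x)$ gives $r(b)=O(\|b-b_0\|^2)$. Shrinking $b_0$ slightly toward zero therefore lowers $Q_\tau$, so $b_0\notin\mathcal M_\tau$ for every finite $\tau$. If instead $\tau_n\to\infty$, Theorem 1(i) gives $\hat b\to b_0$. Hence $\hat b$ is consistent exactly when $nhc_n^2\to\infty$.

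On $\mathcal M_\tau$ we have $V\le V(b_0)$, so (3.2) holds for every finite $\tau$ if $\theta(1+\|b_0\|_1)<1$. For the Epanechnikov kernel $\theta\approx0.0706$, and $\|b_0\|_1\le13$ suffices.

**Example 2.** This example has a strong direction. Let $\mathcal X=[0,1]^3$ and

$$Y=m(X_1)+c_n(X_2+X_3)^2+\varepsilon,$$

with $m$ continuously differentiable and not constant on $[0,1]$. Then $H_0(2)$ is true. For $d=2$ and $b=(b_{(1)},b_{(2)})$, we have $V(b)=1+|b_{(1)}|+|b_{(2)}|$ and $\mathcal B_0=\{b\in\mathcal B:b_{(1)}=0\}$, so $\mathcal M_0=\{0\}$. For every $\Delta$, the function $(X_2+X_3)^2+m'(X_1)\Delta^{\rm T}\mathbf x$ is strictly convex in $X_3$, so $r(0)>0$. With $h\asymp n^{-1/3}$, Theorem 2 shows that $H_0(2)$ is rejected with probability tending to one whenever $n^{-1/3}\ll c_n\ll n^{-1/6}$.

**Example 3.** Zhang, Zhong and Zhu (2020) require the density of the true index to be bounded away from zero. This does not prevent the failure. Let $(X_1+X_2,2X_1)$ be uniform on the unit square and $Y=c_n(X_1+X_2)+\varepsilon$. The true index is uniform. Here $V(b)=|b|+|1-b|/2$, so $\mathcal M_0=\{0\}$, and $r(0)=1/12$. The true hypothesis $H_0(1)$ is rejected with probability tending to one whenever $\log n\ll nc_n^2\ll1/h$.

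## 5. An Extension: Minimizing the Test Statistic

The difficulty disappears if the direction is chosen by the statistic that judges it. This is the minimum distance principle, used for parametric conditional moment restrictions by Domínguez and Lobato (2004). For $v\in\mathbb R^n$ with mean $\bar v$, let $\|v\|_T=T(v-\bar v\mathbf 1)^{1/2}$, and put

$$\Lambda_n=\min_{b\in\mathcal B}\|\mathbf y-W_b\mathbf y\|_T,\qquad\omega_n=\big[n^{-1/2}+\|\mathbf y\|_T\{h+(nh^d)^{-1}\}\big]\log n.$$

We reject $H_0(d)$ when $\Lambda_n>\omega_n$.

**Theorem 4.** *Assume Conditions (A1)–(A5), that $g$ is not constant, and that $c_n\gg\nu_n\log n$. Almost surely, the following hold for all large $n$.*

*(i) If $g(\mathbf x)=G\{B(b_0)^{\rm T}\mathbf x\}$ with $G$ Lipschitz and $b_0\in\mathcal B_0$, then $\Lambda_n\le\omega_n$.*

*(ii) If $r>0$ on $\mathcal B_0$, or if $\mathcal B_0$ is empty, then $\Lambda_n>\omega_n$.*

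No upper bound on $\tau_n$ is needed. Consider the model of Corollary 1, with $G$ Lipschitz and $\gamma$ proportional to $B(b_0)$ for some $b_0\in\mathcal B$. The sequential version of this rule eventually stops at $d=1$ whenever $nc_n^2\gg\log^3n$. The rule is consistent, but it is not calibrated to a nominal level.

## Appendix: Regularity Conditions

(A1) *(The Kernel Function)* $K$ is a product of $d$ copies of a symmetric, Lipschitz, compactly supported density that is nonincreasing on $[0,\infty)$.

(A2) *(The Density)* $\mathcal X$ is compact and convex with nonempty interior. The density $\pi$ of $\mathbf x$ is continuous and positive on $\mathcal X$, and zero elsewhere.

(A3) *(The Error)* $\varepsilon$ is independent of $\mathbf x$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

(A4) *(The Bandwidth)* $h\asymp n^{-\kappa}$ for some $0<\kappa<1/d$.

(A5) *(The Mean Function)* Model (2.1) holds with $g$ continuous, $c_n>0$ and $c_n\to0$. In Case II, $\beta$ has rank $d_0$, $m$ is continuously differentiable on $\mathbb R^{d_0}$, and the vectors $\nabla m(\beta^{\rm T}\mathbf x)$, $\mathbf x\in\mathcal X$, span $\mathbb R^{d_0}$.

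(A6) *(Undersmoothing)* In Case II, $\kappa>1/(d+2)$.

## Supplementary Material: Proofs

### S1. Preliminaries

We realize $\mathbf x_i,\varepsilon_i,\xi_i$ as i.i.d. sequences on one probability space. The concentration bounds below fail with summable probabilities, so by the Borel–Cantelli lemma we may argue at a fixed outcome. We pass to subsequences freely. Constants $C$ do not depend on $n$, $b$ or $\delta$, and constants $C_\delta$ may depend on $\delta$.

A function is identified with its vector of values at the $\mathbf x_i$, and $\varepsilon$ also denotes the vector of errors. Write $\|v\|_n=n^{-1/2}\|v\|$, $\|\phi\|_2^2=E\phi(\mathbf x)^2$ and $P_b\phi=E\{\phi(\mathbf x)\mid B^{\rm T}\mathbf x\}$. Let $u_i=B^{\rm T}\mathbf x_i$ and $U_b=B^{\rm T}\mathcal X$. For $0<\delta\le1$, let $U_b^\delta$ be the set of points whose closed $\delta$-ball lies in $U_b$. Call $i$ *$\delta$-inner* if $u_i\in U_b^\delta$.

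Let $\pi_b$ be the density of $B^{\rm T}\mathbf x$. For continuous $\phi$,

$$\pi_b(u)E(\phi\mid B^{\rm T}\mathbf x=u)=\int(\phi\pi)(u-b^{\rm T}v,v)\,dv.$$

If $u$ is interior to $U_b$, the slice $\{B^{\rm T}\mathbf x=u\}$ meets the interior of $\mathcal X$ and meets its boundary in a null set. The integral is then continuous in $(b,u)$ by dominated convergence, and $\pi_b(u)>0$. Hence $\pi_b(u)$, its reciprocal and $E(\phi\mid B^{\rm T}\mathbf x=u)$ are uniformly continuous on the compact set $\{(b,u):b\in\mathcal B,\ u\in U_b^\delta\}$.

In particular, $P_b\phi(\mathbf x)$ is bounded, and continuous in $(b,\mathbf x)$ for $\mathbf x$ interior to $\mathcal X$. If $\phi=P_b\phi$ almost everywhere, then $\phi$ is constant on the slices of the interior.

We use three facts about the design, each holding almost surely. First, its empirical measure converges weakly to its law. Second, for all continuous $\phi$ and all continuous compactly supported $\Psi$,

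$$\sup_{b\in\mathcal B,\,u\in U_b^\delta}\Big|\frac1{nh^d}\sum_j\Psi\Big(\frac{u_j-u}h\Big)\phi(\mathbf x_j)-\pi_b(u)E(\phi\mid B^{\rm T}\mathbf x=u)\int\Psi\Big|\to0.\tag{S.1}$$

For Lipschitz $\Psi$ this follows from Bernstein's inequality on a grid of polynomial size and the continuity above. Approximation from countable dense families gives the general case, and gives uniformity over compact families of $\Psi$ with a common support.

Third, for fixed $a$, let $\mathcal N_i(b)=\{j:\|u_j-u_i\|\le ah\}$. For all large $n$, uniformly in $i$, $b$ and $b'$,

$$|\mathcal N_i(b)|\le Cnh^d,\qquad|\mathcal N_i(b)\cap\mathcal N_i(b')|\le C\Big(\frac{nh^{d+1}}{\|b-b'\|}+\log n\Big).\tag{S.2}$$

Indeed, one window confines the first $d$ coordinates of $\mathbf x$ to a ball of radius $ah$, given the others. Two windows also confine the others to a slab of width $Ch/\|b-b'\|$. Bernstein's inequality on a grid of parameters and window centers, with $a$ enlarged, gives (S.2).

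Put $A_b=W_b^{\rm T}W_b-W_b-W_b^{\rm T}$. Its diagonal entries are $a_j(b)=\sum_iw_{ij}^2$, so ${\rm tr}A_b=\|W_b\|^2$.

**Lemma 1.** *Assume (A1), (A2) and (A4). Parts (a) and (b) hold uniformly in $b$. In (c)–(e), $b_n\to b$ is any convergent sequence in $\mathcal B$, $W=W_{b_n}$ and $A=A_{b_n}$.*

*(a) The row sums, column sums and operator norm of $W_b$ are bounded, $\|W_b\|^2\le Ch^{-d}$, and $\#\{i:D_i<1\}=o(h^{-d})$.*

*(b) If $0\le q_j\le C$ and $\sum_jq_j=O(h^{-d})$, then $\sum_ja_j(b)q_j=o(h^{-d})$.*

*(c) For continuous $\phi$, $\|W\phi-P_b\phi\|_n\to0$ and $\|WP_b\phi-P_b\phi\|_n\to0$.*

*(d) The quantities $h^d\|W\|^2$, $h^d\|W-W^2\|^2$ and $h^d\|A\|^2$ converge to $V(b)$ times $\int K^2$, $\int(K-K*K)^2$ and $\int(2K-K*K)^2$, respectively. The last integral is positive.*

*(e) If $b_n'\in\mathcal B$ and $\|b_n-b_n'\|/h\to\infty$, then $\|W_{b_n'}W\|^2+|{\rm tr}(AA_{b_n'})|=o(h^{-d})$.*

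*Proof.* (a) We use a covering argument in the manner of Stone (1977). Choose $a,c>0$ with $K\ge c$ on $[-a,a]^d$, and tile $\mathbb R^d$ by cubes of side $ah$. If a cube contains $k$ of the $u_i$, each has $D_i\ge c(k-1)$. The sum of $1/\max(D_i,1)$ over the cube is therefore at most $1+1/c$.

A kernel window meets boundedly many cubes, so the column sums are bounded. The row sums are at most one, so the operator norm is bounded. Since $U_b$ is convex with bounded diameter, for $h\le\delta$ we have

$$\sum_i\frac1{\max(D_i,1)}\le Ch^{-d},\qquad\sum_{i\text{ not }\delta\text{-inner}}\frac1{\max(D_i,1)}\le C\delta h^{-d}.\tag{S.3}$$

Row $i$ has squared norm at most $K(0)/\max(D_i,1)$, which bounds $\|W_b\|^2$. By (S.1), every $\delta$-inner $i$ has $D_i\ge nh^d/C_\delta$ for large $n$. Hence $\#\{i:D_i<1\}\le C\delta h^{-d}$ eventually, for every $\delta$.

(b) For large $n$, the neighbors of a $\delta$-inner $j$ are $\delta/2$-inner, so $a_j\le C_\delta/(nh^d)$. The neighbors of the other $j$ are not $2\delta$-inner, so those $a_j$ sum to at most $C\delta h^{-d}$. Let $n\to\infty$ and then $\delta\to0$.

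(c) On the points with $B(b)^{\rm T}\mathbf x_i\in U_b^\delta$, both differences tend to zero uniformly, by (S.1) and uniform continuity. The differences are bounded on the other points, whose limiting proportion is at most $C\delta$.

(d) Define a matrix $\Omega^\Psi$ by

$$\Omega^\Psi_{ij}=\frac{\Psi\{(u_j-u_i)/h\}}{nh^d\pi_{b_n}(u_i)}\,1(i\text{ is }\delta\text{-inner}).$$

We claim that

$$\limsup_nh^d\|M-\Omega^\Psi\|^2\le C\delta,\tag{S.4}$$

with $\Psi=K$ for $M\in\{W,W^{\rm T}\}$, and $\Psi=K*K$ for $M\in\{W^2,W^{\rm T}W,WW^{\rm T}\}$.

The rows that are not $\delta$-inner contribute at most $C\delta h^{-d}$. This follows from (S.3) for $W$, from the proof of (b) for $W^{\rm T}$, and from the bounded operator norm for the products.

Now let $i$ be $\delta$-inner. By (S.1), $D_k=nh^d\pi_{b_n}(u_i)\{1+o(1)\}$ whenever $\|u_k-u_i\|\le Ch$, and

$$\sum_kk_{ik}k_{kj}=nh^d\pi_{b_n}(u_i)\big[(K*K)\{(u_j-u_i)/h\}+o(1)\big],$$

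both uniformly. Row $i$ of $M-\Omega^\Psi$ thus has $O(nh^d)$ nonzero entries. They are $o\{1/(nh^d)\}$, except that the diagonal entry may be $O\{1/(nh^d)\}$. These rows contribute $o(h^{-d})$, which proves (S.4).

By (S.1) and weak convergence,

$$h^d\|\Omega^\Psi\|^2=\Big\{\int\Psi^2+o(1)\Big\}\frac1n\sum_{i\ \delta\text{-inner}}\frac1{\pi_{b_n}(u_i)}\to{\rm vol}(U_b^\delta)\int\Psi^2.$$

Since $\Omega^\Psi$ is linear in $\Psi$, letting $\delta\to0$ gives the three limits. The function $2K-K*K$ integrates to one, so it is not zero.

(e) We may assume that $b_n'$ converges. We have $\|W_{b_n'}W\|^2={\rm tr}(W_{b_n'}^{\rm T}W_{b_n'}WW^{\rm T})$. Both quantities in (e) are therefore finite signed sums of Frobenius inner products between matrices in (S.4), one built from $b_n$ and one from $b_n'$. Replacing these by their approximations costs at most $\{C\delta^{1/2}+o(1)\}h^{-d}$. By (S.2), the inner product of the approximations is at most

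$$\frac{C_\delta n}{(nh^d)^2}\Big(\frac{nh^{d+1}}{\|b_n-b_n'\|}+\log n\Big)=o(h^{-d}).\qquad\square$$

### S2. The noise and the statistic

Let $e$ be $\varepsilon$ or $\xi$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$P\{|e^{\rm T}Me-Ee^{\rm T}Me|>t\}\le2\exp\{-c\min(t^2/\|M\|^2,\ t/\|M\|_{\rm op})\},$$

where $c>0$ depends only on the law of $e_1$. Consider polynomially many families of matrices $M$ and vectors $v$ that are independent of $e$ and Lipschitz in $(b,b')\in\mathcal B^2$, with constants polynomial in $n$. A union bound over a fine grid shows that, with conditional probability at least $1-n^{-10}$,

$$|v^{\rm T}e|\le C(1+\|v\|)(\log n)^{1/2},\qquad|e^{\rm T}Me-{\rm var}(e_1){\rm tr}M|\le C(1+\|M\|)\log n\tag{S.5}$$

for all members simultaneously. The map $b\mapsto W_b$ has such a Lipschitz constant, because $K$ is Lipschitz and the denominators are at least one. Expanding the square in ${\rm CV}$ gives, uniformly in $b$,

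$${\rm CV}(b)-\|\varepsilon\|^2=\|(I-W_b)f_n\|^2+\sigma^2\|W_b\|^2+O\big[\{\|(I-W_b)f_n\|+h^{-d/2}\}\log n\big].\tag{S.6}$$

For a half-space $H$, let $v(H)=n^{-1}\sum_{\mathbf x_i\in H}v_i$, and put $[v]=\max_H|v(H)|$. Then $[v]\le n^{-1}\|v\|_1\le\|v\|_n$. Half-spaces cut out polynomially many subsets of the sample. Hence (S.5) gives

$$[M\varepsilon]=O\{(\log n/n)^{1/2}\},\qquad[(I-W_b)\varepsilon^*]=O\{(\log n/n)^{1/2}\},\tag{S.7}$$

uniformly in $b$ and over families $M$ as above with bounded operator norm. The second bound uses $\|\hat\varepsilon\|=O(n^{1/2})$ and the boundedness of the entries of $(I-W_b)^{\rm T}1_H$.

Give the half-spaces $\{a^{\rm T}\mathbf x\le t\}$ the uniform measure in the unit vector $a$ and in $t$, with $t$ in a sufficiently large bounded interval. After scaling, this finite measure satisfies $\|\mathbf x-\mathbf x'\|=\int|1_H(\mathbf x)-1_H(\mathbf x')|\,dH$ on $\mathcal X$. Therefore $T(v)=-2\int v(H)v(H^c)\,dH$, and

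$$|T(v)-T(v')|\le C[v-v']([v]+[v']).\tag{S.8}$$

The same formula shows that $\|\cdot\|_T$ is a seminorm bounded by $C[\cdot]$. If $\psi$ is bounded, almost everywhere continuous and centered, with $\|\psi\|_2>0$, then

$$T(\psi)\to2\int\{E\psi(\mathbf x)1_H(\mathbf x)\}^2dH>0.\tag{S.9}$$

The convergence follows from weak convergence of the design, and the positivity from the Cramér–Wold theorem.

### S3. The signal

Let $\Pi_b$ be the orthogonal projector onto ${\rm span}(B)$. In Case II, put $\mu_b(\mathbf x)=m(\beta^{\rm T}\Pi_b\mathbf x)$ and $\rho_n(b)=c_n+\|\beta-\Pi_b\beta\|$. In Case I, put $\mu_b=0$ and $\rho_n(b)=c_n$. Define $\phi_{n,b}$ by

$$f_n=\mu_b+\rho_n(b)\phi_{n,b}.$$

**Lemma 2.** *Assume (A1)–(A5).*

*(a) If $\|b-b'\|=O(h)$, then $v=(I-W_{b'})\mu_b$ satisfies $n^{-1}\|v\|_1=O(\nu_n)$. Under (A6), also $\|v\|^2=o(h^{-d})$.*

*(b) Every sequence $b_n$ in $\mathcal B$ has a subsequence along which $b_n\to b$, $c_n/\rho_n\to t\in[0,1]$ and $\phi_{n,b_n}\to\phi$ uniformly, where $\rho_n=\rho_n(b_n)$. Here $\rho_n\to0$ if and only if $b\in\mathcal B_0$. With $\psi=\phi-P_b\phi$,*

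$$\|(I-W_{b_n})\phi_{n,b_n}-\psi\|_n\to0,\qquad\|f_n-P_{b_n}f_n\|_2/\rho_n\to\|\psi\|_2.$$

*If $t=0$, then $\|\psi\|_2>0$. If $t>0$, then $b\in\mathcal B_0$ and $\|\psi\|_2^2\ge t^2r(b)$.*

*Proof.* In Case I, $v=0$, $t=1$ and $\phi=g$, so Lemma 1(c) and the continuity of $P_b$ suffice. Consider Case II.

(a) If $D_i\ge1$ for $b'$, the weights in row $i$ sum to one. They are carried by points with $\|\Pi_b(\mathbf x_j-\mathbf x_i)\|\le\|B^{\rm T}(\mathbf x_j-\mathbf x_i)\|=O(h)$, so $v_i=O(h)$. The other $o(h^{-d})$ entries are bounded. Under (A6), $nh^2=o(h^{-d})$.

(b) Let $\Delta_n=(\beta-\Pi_{b_n}\beta)/\rho_n$. Then

$$\phi_{n,b_n}(\mathbf x)=\frac{c_n}{\rho_n}g(\mathbf x)+\int_0^1\nabla m(\beta^{\rm T}\mathbf x-z\rho_n\Delta_n^{\rm T}\mathbf x)^{\rm T}\Delta_n^{\rm T}\mathbf x\,dz.$$

Along a subsequence, $b_n$, $c_n/\rho_n$ and $\Delta_n$ converge, and this function converges uniformly. The two displayed limits follow from Lemma 1(a), (c) and the continuity of $P_b$.

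If $b\notin\mathcal B_0$, then $\rho_n$ has a positive limit and $t=0$. The function $\psi$ is a positive multiple of $(I-P_b)m(\beta^{\rm T}\cdot)$. If it vanished, every gradient $\beta\nabla m(\beta^{\rm T}\mathbf x)$ would lie in ${\rm span}(B)$, and (A5) would give $b\in\mathcal B_0$.

If $b\in\mathcal B_0$, then $\rho_n\to0$ and $\phi=tg+\nabla m(\beta^{\rm T}\mathbf x)^{\rm T}\Delta^{\rm T}\mathbf x$, where $\Delta=\lim\Delta_n$, $B^{\rm T}\Delta=0$ and $t+\|\Delta\|=1$. For $t>0$, the inequality follows from the definition of $r$. For $t=0$, suppose $\psi=0$. Moving $\mathbf x$ orthogonally to ${\rm span}(B)$ then leaves both $\beta^{\rm T}\mathbf x$ and $\phi$ unchanged. Since $B^{\rm T}\Delta=0$, this forces $\Delta\nabla m(\beta^{\rm T}\mathbf x)=0$ for all $\mathbf x$. By (A5), $\Delta=0$, which contradicts $\|\Delta\|=1$. $\square$

### S4. Proof of Theorem 1

(i) It suffices to prove the expansion along a subsequence $b_n$ as in Lemma 2(b). Put $z_n=nh^d\rho_n^2$. By Lemma 2, both $h^d\|(I-W_{b_n})f_n\|^2$ and $nh^d\|f_n-P_{b_n}f_n\|_2^2$ equal $z_n\|\psi\|_2^2+o(1+z_n)$. Now (S.6) and Lemma 1(d) give the expansion with remainder $o(1+z_n)$.

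If $t>0$, then $z_n=O(\tau_n)$. If $t=0$, then $\|\psi\|_2>0$, and so $z_n=O\{L_n(b_n)\}$. In both cases

$$z_n=O\{\tau_n+L_n(b_n)\},\tag{S.10}$$

which proves (i).

(ii) We first construct $b_n\in\mathcal B$ with $L_n(b_n)\to\min Q_\tau$. In Case I, take any $b^\circ\in\mathcal M_\tau$ and $b_n=b^\circ$.

In Case II, take $b^\circ\in\mathcal M_\tau$ interior to $\mathcal B$, and let $\Delta$ attain $r(b^\circ)$. Put $\beta_n=\beta-c_n\Delta$, with upper $d$ rows $\beta_{n1}$ and remaining rows $\beta_{n2}$. Since $b^\circ\in\mathcal B_0$, the matrix $\beta_{n1}$ has a bounded left inverse $\beta_{n1}^+$ for large $n$, and

$$b_n=b^\circ+(\beta_{n2}-b^\circ\beta_{n1})\beta_{n1}^+=b^\circ+O(c_n).$$

Then $b_n\in\mathcal B$ eventually, and $\beta_n=B(b_n)\beta_{n1}$. Uniformly in $\mathbf x$,

$$f_n(\mathbf x)=m(\beta_n^{\rm T}\mathbf x)+c_n\{g(\mathbf x)+\nabla m(\beta^{\rm T}\mathbf x)^{\rm T}\Delta^{\rm T}\mathbf x+o(1)\}.$$

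Hence $L_n(b_n)\to Q_\tau(b^\circ)$.

By (i) and the optimality of $\hat b$, $\limsup L_n(\hat b)\le\min Q_\tau$. Then (S.10) gives

$$nh^d\rho_n(\hat b)^2=O(1).\tag{S.11}$$

Take a subsequence as in Lemma 2(b) with $\hat b\to b$. By (S.11), $\rho_n\to0$, so $b\in\mathcal B_0$. Also $z_nt^2\to\tau$, and therefore

$$L_n(\hat b)=z_n\|\psi\|_2^2+\lambda V(b)+o(1)\ge Q_\tau(b)+o(1).$$

Thus $b\in\mathcal M_\tau$. $\square$

### S5. Proofs of Theorem 2 and Corollary 1

The next lemma does not use the optimality of $\hat b$ or $b^*$, so it also applies to the adjusted test. Write $\hat W=W_{\hat b}$, $W^*=W_{b^*}$ and $\Gamma_n(b)=h^d\|(I-W_b)\hat Wf_n\|^2$.

**Lemma 3.** *Assume (A1)–(A6) and (S.11). Consider a subsequence on which $\hat b\to\bar b$ and $b^*\to\bar b^*$.*

*(a) If $\|b^*-\hat b\|/h\to\infty$, then*

$$h^d\{{\rm CV}^*(b^*)-{\rm CV}^*(\hat b)\}=\{1+o(1)\}\Gamma_n(b^*)+\lambda\{V(\bar b^*)-\theta V(\bar b)\}+o(1).$$

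*(b) If $\|b^*-\hat b\|=O(h)$, $r(\bar b)>0$ and $c_n/\nu_n\to\infty$, then $\liminf T_n/c_n^2>0$ and $T_n^*/T_n\to0$.*

*Proof.* Pass to a subsequence of $\hat b$ as in Lemma 2(b). Write $\phi_n=\phi_{n,\hat b}$ and $v=(I-\hat W)\mu_{\hat b}$.

(a) We have $\|\varepsilon^*\|=\|\hat\varepsilon\|$ and $\max_i|\hat\varepsilon_i|=O\{(\log n)^{1/2}\}$. Applying (S.5) to the signs gives, uniformly in $b$,

$${\rm CV}^*(b)-\|\hat\varepsilon\|^2=\|(I-W_b)\hat W\mathbf y\|^2+\sum_ja_j(b)\hat\varepsilon_j^2+O\big[\{\|(I-W_b)\hat W\mathbf y\|+h^{-d/2}\}\log^2n\big].$$

Next apply (S.5) to $\varepsilon$, uniformly in $(b,b')$, and set $b'=\hat b$. This gives

$$h^d\|(I-W_b)\hat W\mathbf y\|^2=\{1+o(1)\}\Gamma_n(b)+\sigma^2h^d\|(I-W_b)\hat W\|^2+o(1).$$

Since $\hat W$ has zero diagonal and $\sum_ja_j(b)^2=O(h^{-d})$, it also gives

$$\sum_ja_j(b)\hat\varepsilon_j^2=\sigma^2\|W_b\|^2+\sum_ja_j(b)q_j+O(h^{-d/2}\log n),$$

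where $q_j=\{(I-\hat W)f_n\}_j^2+\sigma^2\sum_k\hat W_{jk}^2$. The $q_j$ are bounded, and they sum to $O(h^{-d})$ by (S.11) and Lemma 2. Lemma 1(b) removes the middle term. Hence

$$h^d\{{\rm CV}^*(b)-\|\hat\varepsilon\|^2\}=\{1+o(1)\}\Gamma_n(b)+\sigma^2h^d\|(I-W_b)\hat W\|^2+\lambda V(b)+o(1).$$

By Lemma 1(d) and (e), the second term on the right tends to $\lambda V(\bar b)$ at $b=b^*$, and to $\theta\lambda V(\bar b)$ at $b=\hat b$. Finally,

$$(I-\hat W)\hat Wf_n=\hat Wv+\rho_n(I-\hat W)\hat W\phi_n,$$

so $\Gamma_n(\hat b)\to0$ by Lemma 2(a), Lemma 1(c) and (S.11). Subtracting the two expansions proves (a).

(b) We have $\hat\varepsilon=\rho_n(I-\hat W)\phi_n+v+(I-\hat W)\varepsilon$. Since $\rho_n\ge c_n\gg\nu_n$, Lemma 2 and (S.7) give $[\hat\varepsilon/\rho_n-\psi]\to0$. Whether $t=0$ or $t>0$, we have $\|\psi\|_2>0$. By (S.8) and (S.9), $T_n/\rho_n^2$ has a positive limit.

The bootstrap residual is

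$$(I-W^*)\mathbf y^*=(I-W^*)\mu_{\hat b}-(I-W^*)v+\rho_n(I-W^*)\hat W\phi_n+(I-W^*)\hat W\varepsilon+(I-W^*)\varepsilon^*.$$

In the seminorm $[\cdot]$, the first two terms are $O(\nu_n)$ by Lemma 2(a) and the bounded column sums. The third is $o(\rho_n)$ by Lemma 1(c), because $\hat b$ and $b^*$ have the same limit. The last two are $O(\nu_n)$ by (S.7). Thus $T_n^*=o(\rho_n^2)$ by (S.8). $\square$

*Proof of Theorem 2.* Suppose $\|b^*-\hat b\|/h\to\infty$ along a subsequence, on which we may assume that both estimates converge. The left side in Lemma 3(a) is nonpositive, so $\Gamma_n(b^*)=O(1)$.

In Case II, $\|\hat Wf_n-m(\beta^{\rm T}\cdot)\|_n\to0$ by Lemma 2 and (S.11). It follows that $\|(I-W^*)m(\beta^{\rm T}\cdot)\|_n\to0$. Lemma 1(c) and (A5) then give $\bar b^*\in\mathcal B_0$. In Case I this inclusion is automatic.

Since $\bar b\in\mathcal M_\tau$, condition (3.2) gives $V(\bar b^*)>\theta V(\bar b)$. The right side in Lemma 3(a) is then eventually positive, a contradiction. Hence $\|b^*-\hat b\|=O(h)$, and Lemma 3(b) gives the remaining claims. They hold for each of the finitely many bootstrap replicates. $\square$

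*Proof of Corollary 1.* Fix $d<\ell$. Then $\tau=0$, and $\mathcal M_0=\{0\}$ by (3.1). Some $j>d$ has $\gamma_j\ne0$. If $G(\gamma^{\rm T}\mathbf x)$ did not depend on $X_j$, then $G$ would be locally constant, hence constant, on the range of the index. Therefore $r(0)>0$, and Theorem 2 applies to every $d<\ell$. $\square$

### S6. Proof of Theorem 3

We show that the noise minima over two separated regions are unlikely to be close. Belloni, Fang and Shen (2024) proved bounds of this kind for maxima of Gaussian vectors. We need one for quadratic forms, and obtain it by integration by parts.

**Lemma 4.** *Let $e\sim N(0,I_n)$. For $a$ in finite sets $\mathcal I$ and $\mathcal I'$, let $q_a(e)=e^{\rm T}M_ae+J_a$, with $M_a$ symmetric and $J_a$ constant. Let $F$ and $F'$ be the minima over $\mathcal I$ and $\mathcal I'$, and let $M$ and $M'$ be the matrices of the minimizing forms. Then for $t>0$,*

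$$E\{1(|F-F'|<t)\,e^{\rm T}M(M-M')e\}\le t\,EZ,\qquad Z=\max_{a\in\mathcal I}|e^{\rm T}M_ae-{\rm tr}M_a|.$$

*Proof.* Let $F_\zeta=-\zeta^{-1}\log\sum_{a\in\mathcal I}\exp(-\zeta q_a)$, and let $p_a\propto\exp(-\zeta q_a)$ sum to one. Then $\nabla F_\zeta=2\sum p_aM_ae$. The Hessian of $F_\zeta$ is $2\sum p_aM_a$ minus $\zeta$ times a covariance matrix. Consequently $e^{\rm T}\nabla F_\zeta-{\rm div}\nabla F_\zeta\ge-2Z$.

The function $\chi=\max\{-t,\min(t,F-F')\}-t$ is locally Lipschitz and takes values in $[-2t,0]$. Gaussian integration by parts gives

$$E(\nabla\chi^{\rm T}\nabla F_\zeta)=E\{\chi(e^{\rm T}\nabla F_\zeta-{\rm div}\nabla F_\zeta)\}\le4t\,EZ.$$

Distinct quadratics agree only on a null set. Hence, almost everywhere, $\nabla F_\zeta\to2Me$ as $\zeta\to\infty$, and $\nabla\chi=2\cdot1(|F-F'|<t)(M-M')e$. Dominated convergence completes the proof. $\square$

*Proof of Theorem 3.* (i) Rescale so that $\sigma=1$, and generate all $N$ models from the same covariates and errors. Choose $\eta$ so that the sets $\mathcal C_k=\{b\in\mathcal B:\|b-b_k\|\le\eta\}$ are disjoint, and fix the design. By (S.5) and $nc_n^2\gg\log n$, under each model and uniformly in $b$,

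$${\rm CV}(b)+J_n(b)=\|\varepsilon\|^2+\varepsilon^{\rm T}A_b\varepsilon+J_n(b)+O(nc_n^2).$$

Let $F_k=\min_{\mathcal C_k}\{\varepsilon^{\rm T}A_b\varepsilon+J_n(b)\}$, and let $\mathcal E_k$ be the event that the estimate under model $k$ lies in $\mathcal C_k$. Apart from an event of vanishing probability, $\mathcal E_k\cap\mathcal E_l$ implies $|F_k-F_l|\le Cnc_n^2$.

Fix $k\neq l$. Divide $\mathcal C_k$ and $\mathcal C_l$ into polynomially many cells, on each of which $A_b$ varies by at most $n^{-2}$ in operator norm. On each cell, replace $A_b$ by its value at one point and $J_n$ by its infimum. This changes $F_k$ and $F_l$ by at most $n^{-2}\|\varepsilon\|^2$ and puts them in the form of Lemma 4. Integrating the Hanson–Wright bound gives $EZ\le Ch^{-d/2}\log n$.

By Lemma 1(d), (e) and compactness, there is $c>0$ such that ${\rm tr}\{A_b(A_b-A_{b'})\}\ge2ch^{-d}$ for all $b\in\mathcal C_k$, $b'\in\mathcal C_l$ and large $n$. By (S.5), all the forms $\varepsilon^{\rm T}A_b(A_b-A_{b'})\varepsilon$ exceed $ch^{-d}$ with probability at least $1-n^{-10}$. On the complementary event they are at least $-C\|\varepsilon\|^2$, which contributes $o(1)$ to the expectation in Lemma 4. Taking $t$ to be a large multiple of $nc_n^2$, we obtain

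$$P(\mathcal E_k\cap\mathcal E_l\mid\mathbf x_1,\ldots,\mathbf x_n)\le Cnc_n^2h^{d/2}\log n+o(1)\to0.$$

Dominated convergence and Bonferroni's inequality give $\sum_kP(\mathcal E_k)\le1+o(1)$. This is the first claim.

For the second claim, work under model $k$. Here $\tau_n\to0$, so (S.11) holds. Suppose $\|b^*-\hat b\|/h\to\infty$ along a subsequence on which both estimates converge. The optimality of $\hat b$ and Theorem 1(i) give

$$h^d\{J_n(b^*)-J_n(\hat b)\}\ge\lambda\{V(\bar b)-V(\bar b^*)\}+o(1).$$

Adding this to Lemma 3(a) and using the optimality of $b^*$ yields $0\ge(1-\theta)\lambda V(\bar b)+o(1)$, which is impossible. Hence $\|b^*-\hat b\|=O(h)$.

The gradient condition on $G_k$ implies that $r(b)>0$ for $b\ne b_k$. By Lemma 3(b), almost surely and for all large $n$, the test therefore rejects whenever $\hat b\notin\mathcal C_k$. Its acceptance probability under $P_k$ is at most $P(\mathcal E_k)+o(1)$, which proves the second claim.

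(ii) By (S.6) and Lemma 1(c), $\{{\rm CV}(b)+J_n(b)-\|\varepsilon\|^2\}/(nc_n^2)\to r(b)$ uniformly. The limit is continuous and vanishes only at $b_k$. $\square$

### S7. Proof of Theorem 4

Let $a_n=c_n$ in Case I and $a_n=1$ in Case II. By (S.7)–(S.9), $\|\mathbf y\|_T/a_n$ has a finite positive limit.

(i) Here $f_n$ is a function of $B(b_0)^{\rm T}\mathbf x$ whose supremum norm and Lipschitz constant are $O(a_n)$. The argument of Lemma 2(a), together with (S.7), gives

$$\Lambda_n\le C[\mathbf y-W_{b_0}\mathbf y]=O\big(a_n\{h+(nh^d)^{-1}\}+(\log n/n)^{1/2}\big)=o(\omega_n).$$

(ii) Apply Lemma 2(b) to a sequence of minimizers $b_n$. The assumption gives $\|\psi\|_2>0$. As in the proof of Lemma 3(b), $[(\mathbf y-W_{b_n}\mathbf y)/\rho_n-\psi]\to0$; this step uses neither (A6) nor (S.11). Thus $\Lambda_n/\rho_n$ has a positive limit along the subsequence, and so $\liminf\Lambda_n/c_n>0$. On the other hand, (A4) and $c_n\gg\nu_n\log n$ give $\omega_n=o(c_n)$. $\square$
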